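# Shift-Invariant Kernels Can Be Robust on Two Images but Not on Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift-invariant neural tangent kernel trained on one white dot and one black dot can be fooled by a perturbation of norm $1/\sqrt d$, where $d$ is the number of pixels. We ask whether invariance forces a loss of robustness, or whether a better invariant kernel avoids it. The answer depends on the number of training images. Let $\Delta$ be the least distance between shifts of distinct training images. We first construct a single continuous shift-invariant kernel whose minimum norm interpolant has robust radius at least $\Delta/8$ on every pair of images, where $\Delta/2$ is the best possible. We then prove that no such kernel exists for three images: every continuous shift-invariant kernel has radius $O(\Delta/\sqrt{\log d})$ on some triple. Finally, we attain this rate with an explicit kernel that normalizes its features after pooling. If the shifts of each image span at most $p$ dimensions, the optimal loss has order $\sqrt{\min\{p,\log d\}}$.

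## 1 Introduction

An *adversarial example* is a slightly perturbed input on which a classifier changes its decision (Szegedy et al., 2014). Singla et al. (2021) identified invariance to circular shifts as one source of such examples. Their model problem has one image in each class, a white or a black dot on a gray background. The neural tangent kernel (NTK) of a two-layer fully connected network solves it with robust radius $1$. Its convolutional counterpart with global average pooling, CNTK-GAP, responds only to the DC component and has radius $1/\sqrt d$.

The task itself is easy for an invariant classifier. Every shift of the white dot is at distance at least $\sqrt2$ from every shift of the black dot, so taking the label of the nearest shift gives radius $1/\sqrt2$. That rule, however, is not kernel regression. This raises the question of whether *some* shift-invariant kernel, chosen before the data are seen, is always about as robust as the nearest-shift rule.

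In Section 3 we show that for two training images the answer is yes. One kernel comes within a factor of four of the optimal radius on all pairs, in every dimension.

In Section 4 we show that for three training images the answer is no. Every continuous invariant kernel loses a factor of order $\sqrt{\log d}$ on some triple. This includes the tangent kernel of any exactly invariant architecture, whatever its depth, filter sizes, biases or pooling, provided the kernel is continuous. The three images have the same DC component, so the mechanism differs from the one in the dot example.

In Section 5 we show that this rate is exact. Singla et al. also asked whether invariance harms robustness by raising the implicit dimension of the data. For the best kernel, in the worst case, our bounds give a precise answer: the loss grows as the square root of that dimension until the dimension reaches $\log d$, and then it stops growing.

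**Our main contribution is to determine, up to constants, how much robustness shift invariance must cost a kernel interpolant: a constant factor on two images, and a factor of order $\sqrt{\log d}$ on any fixed larger number.**

## 2 Related Work

### 2.1 Invariance and Adversarial Examples

The closest work is Singla et al. (2021), whose theorems cover linear classifiers and two-layer tangent kernels on antipodal pairs. Kamath et al. (2021) study a trade-off between spatial and adversarial robustness. Daniely and Mehalel (2026) find small adversarial perturbations for random convolutional networks. Tsilivis and Kempe (2022), Hou (2026) and Yadav et al. (2026) examine the robustness of particular kernel machines. We know of no earlier result that optimizes the robust radius over all invariant kernels.

### 2.2 Embeddings of Orbit Spaces

Bilipschitz invariant theory seeks invariant feature maps that nearly preserve distances between orbits. Blum-Smith et al. (2025) survey the area and record a general distortion bound of $O(|G|^{5/2}\sqrt{\log |G|})$ for a finite group $G$. Khot and Naor (2006) showed that flat tori with no short dual vectors embed poorly in Hilbert space, and Das and Rosendal (2026) bring flat tori into the study of translation quotients. The hard family in Section 4, and the spectral gap estimate on it, are adapted from Khot and Naor.

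Distortion bounds do not decide our question, because a classifier only reports a sign. Indeed, Theorem 1 holds with an absolute constant for every finite group, although the distortion is unbounded over finite groups. The property it establishes is an ordinal one, in the sense of Alon et al. (2008). Finite metric spaces always have ordinal embeddings (Bilu and Linial, 2005). Here one continuous map must work at all scales.

### 2.3 Invariant Kernels

Averaging a kernel over a group is standard (Haasdonk and Burkhardt, 2007; Mroueh et al., 2015). We also borrow input-dependent length scales (Paciorek and Schervish, 2004), the use of periodized Gaussians at several scales (Haviv and Regev, 2013), and a correlation inequality of Ginibre (1970).

## 3 Shift invariance and pairs of images

Images are vectors in the closed unit ball $\mathbb B\subset\mathbb R^d$, $d\ge2$. We write $x^s$ for the circular shift of $x$ by $s\in\mathbb Z_d$, and
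$$D(x,x')=\min_s\|x-x'^{\,s}\|$$
for the distance between orbits. A *kernel* is a continuous positive semidefinite function $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on $\mathbb B\times\mathbb B$. It is *shift invariant* if $\Phi(x^s)=\Phi(x)$ for all $x$ and $s$.

A training set consists of images $x_1,\dots,x_n$ in distinct orbits, with labels $y_i=\pm1$, both labels occurring. Its *separation* is $\Delta=\min_{i\ne j}D(x_i,x_j)$. We consider two learning rules, each minimizing $\|w\|$ subject to $g(x_i)=y_i$:

- the *plain interpolant* $g=\langle w,\Phi\rangle$, used by Singla et al.;
- the *interpolant with intercept* $g=\langle w,\Phi\rangle+b$.

If interpolation is impossible, $g$ may be any function of the given form. For $0\le\tau<1$ let
$$R_\tau=\inf\{\|z-x_i\|:\ 1\le i\le n,\ z\in\mathbb B,\ y_ig(z)\le\tau\}.$$
The *robust radius* is $R_0$. The nearest-shift rule has radius at least $\Delta/2$. When a closest pair has opposite labels, no invariant classifier does better.

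**Theorem 1.** *For every $d$ there is a shift-invariant kernel $K$, constant on the diagonal, such that for all $z,x,x'\in\mathbb B$ with $D(z,x')>0$,*
$$7D(z,x)\le D(z,x')\quad\Longrightarrow\quad K(z,x)>K(z,x').\tag{1}$$
*On every two-image training set, both interpolants have $R_0\ge\Delta/8$.*

All proofs are in the supplementary material. The idea here is as follows. With a constant diagonal, the classifier assigns $z$ to the training image with the larger kernel value, so we only need $K(z,\cdot)$ to rank distances correctly.

A shift-averaged radial kernel can rank them wrongly at a given scale because of shifts that move $z$ by about that scale or more. We therefore sort the numbers $\|z-z^s\|$ and attach to each a compactly supported kernel of comparable width. Each of these is weighted heavily enough to overrule the errors of the wider ones. This makes the diagonal nonconstant. We repair it with a correction spread so thinly across scales that it cannot reverse the comparison in (1).

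The proof works for any finite group of orthogonal maps, with the same constants $7$ and $8$.

**Corollary 1.** *On the dot example $\{e_1,-e_1\}$, the kernel of Theorem 1 has robust radius at least $\sqrt2/8$ for every $d$.*

## 4 Shift invariance and triples of images: a bound for every kernel

A training set has *orbit dimension at most $p$* if the shifts of each image span a space of dimension at most $p$. From now on,
$$L=\min\{p,\log d\}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every shift-invariant kernel and every integer $p\ge1$, there are training sets of orbit dimension at most $p$ as follows.*

1. *Three images on which the plain interpolant has $R_0\le C\Delta/\sqrt L$.*
2. *Three images with $\Delta\ge1/80$ on which the interpolant with intercept has $R_0\le C\Delta/\sqrt L$.*
3. *For each $\tau\in(0,\frac12]$, two images with $\Delta\ge1/80$ on which the interpolant with intercept has $R_\tau\le C\Delta\sqrt{\log(1/\tau)/L}$.*

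The images are sums of sinusoids with random phases on a gray background. The frequencies are chosen so that, for any bounded invariant feature, a perturbation of relative size $C/\sqrt L$ decorrelates it almost as well as drawing a new image.

The difference between two and three images comes from elementary geometry. Fix all training images but one, and replace that one by a nearby image. If both resulting classifiers are robust, the two feature vectors make an angle of less than $60^\circ$ about the span of the fixed ones. By decorrelation, *independent* images must then give an average cosine of at least about $1/2$.

With one fixed image and an intercept, these are the angles of a triangle, and an equilateral triangle just reaches $1/2$. With two fixed images they are the dihedral angles of a tetrahedron, whose average cosine is at most $1/3$.

Part 3 shows that the robustness in Theorem 1 must come with low confidence: on some pair, the signed output drops to $d^{-\Omega(1)}$ within distance $\Delta/8$. In part 1 the contrast of the images depends on the kernel. This is unavoidable, since a very narrow Gaussian kernel imitates the nearest-shift rule once $\Delta$ is known.

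## 5 Shift invariance and normalization: attaining the bound

For $\beta>0$ define
$$G_\beta(x,x')=\sum_s e^{-\beta\|x-x'^{\,s}\|^2/2},\qquad 
\hat G_\beta(x,x')=\frac{G_\beta(x,x')}{\sqrt{G_\beta(x,x)\,G_\beta(x',x')}}.$$
Up to a constant, $G_\beta$ is the kernel of an infinitely wide convolutional layer with full-size Gaussian filters, sine and cosine activations, and global average pooling. Passing to $\hat G_\beta$ rescales the pooled vector to unit length. Let
$$K^\star=\mathbb E\,\hat G_{1/\xi^2},\qquad \xi\sim N(0,1).$$
Without the shifts, this is the Laplace kernel $e^{-\|x-x'\|}$.

**Theorem 3.** *On every training set of $n$ images with orbit dimension at most $p$, both interpolants of $K^\star$ satisfy*
$$R_\tau\ \ge\ \frac{(1-\tau)^2\,\Delta}{14\,n\sqrt{L+\log 2n}}\qquad(0\le\tau<1).$$

Distinct training images have nearly orthogonal features once $\beta$ is a large multiple of $(L+\log 2n)/\Delta^2$. The difficulty is stability, because the normalizing factor can change quickly with the input. We view the weights of the shifts as a ferromagnetic Gibbs measure. Ginibre's inequality then shows that, on average over $\beta$, the normalized features move no faster than ordinary Gaussian features.

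**Corollary 2.** *Let $\rho_n$ be the supremum, over shift-invariant kernels, of the worst ratio $R_0/\Delta$ on training sets with at most $n$ images and orbit dimension at most $p$. For either interpolant,*
$$\tfrac18\le\rho_2\le\tfrac12,\qquad 
\rho_n=\Theta\!\left(\frac1{\sqrt{\min\{p,\log d\}}}\right)\ \text{ for each fixed } n\ge3 .$$

**Note 1.** The loss is caused by invariance. With the trivial group, the proof of Theorem 3 gives the Laplace kernel a radius of at least $\Delta/(14n\sqrt{\log 2n})$ in every dimension. The loss also depends on the group. The Laplace kernel on *sorted* vectors is invariant to all permutations and obeys the same dimension-free bound, with $\Delta$ measured between permutation orbits.

## 6 Conclusion

The $1/\sqrt d$ radius in the dot example is a property of CNTK-GAP. On two images, a suitable invariant kernel loses at most a factor of four. From three images on, every invariant kernel suffers an unbounded loss, and the least possible loss has order $\sqrt{\log d}$.

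These are worst-case statements, and we report no experiments. The kernel of Theorem 1 has extreme parameters and serves as an existence proof. The constant in Theorem 2 is large, and we do not claim that the dependence on $n$ in Theorem 3 is sharp.

---

# Supplementary Material

## 7 Proof of Theorem 1

**The building blocks.** Askey (1973) proved that $(1-\|x\|)_+^P$ is positive definite on $\mathbb R^d$ when $P\ge(d+1)/2$. Put $\phi(t)=(1-t)_+^d$. On $[0,\infty)$ it is convex, nonincreasing and $d$-Lipschitz, and $\phi(a+b)\le\phi(a)\phi(b)$. For $\ell>0$,
$$Z_\ell(x,x')=\sum_s\phi\big(\|x-x'^{\,s}\|/\ell\big)=\frac1d\sum_{s,t}\phi\big(\|x^t-x'^{\,s}\|/\ell\big)$$
is a nonnegative shift-invariant kernel. It vanishes when $D(x,x')\ge\ell$, and $1\le Z_\ell(x,x)\le d$.

Let $r_1(x)\ge\dots\ge r_d(x)=0$ be the numbers $\frac12\|x-x^s\|$ in decreasing order, and put $r_0=2$. Each $r_j$ is shift invariant and $1$-Lipschitz.

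Fix $\alpha\in(0,\frac14]$, to be chosen last. For $0\le j<d$ and $\gamma\in\{\alpha,1\}$ define
$$K_{j,\gamma}(x,x')=\big(r_j(x)r_j(x')\big)^{(\alpha-\gamma)/2}\int_0^{\min\{r_j(x),r_j(x')\}}Z_\ell(x,x')\,\ell^{\gamma-1}\,d\ell ,$$
with value $0$ if the upper limit is $0$. This is an integral of functions of the form $a_\ell(x)a_\ell(x')Z_\ell(x,x')$, so it is positive semidefinite.

Set $f_\gamma(t)=\int_0^1\phi(t/\ell)\ell^{\gamma-1}d\ell$. This function is convex, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. For $0<t<1$,
$$|f_\gamma'(t)|\le d\int_t^1\ell^{\gamma-2}d\ell\le 2d\,t^{\alpha-1}.\tag{2}$$
Lemma 1 below shows that if $r=r_j(z)>0$, then for every $x$,
$$r^\alpha\sum_s f_\gamma\!\Big(\frac{\|z-x^s\|+\|z-x\|}{r}\Big)\ \le\ K_{j,\gamma}(z,x)\ \le\ r^\alpha\sum_s f_\gamma\!\Big(\frac{\|z-x^s\|}{r}\Big).\tag{3}$$
The upper bound, with symmetry, shows that $K_{j,\gamma}$ is continuous even where $r_j$ vanishes.

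Let $c_0=1/d$ and $c_j=\frac1{d-j}-\frac1{d-j+1}$ for $1\le j<d$, so that $c_0+\dots+c_k=1/(d-k)$. Let $\kappa=f_1(0.9)/28$, and define recursively
$$M_j=\frac{4d^2}{\kappa}\Big(1+\sum_{1\le i<j}M_i\Big).$$
These constants do not depend on $\alpha$. Put
$$K_*=\sum_{j=0}^{d-1}c_jK_{j,\alpha}+\sum_{j=1}^{d-1}M_jK_{j,1}.$$

**Step 1: $K_*$ ranks distances correctly.** Suppose $7D(z,x)\le D(z,x')=\varepsilon$ with $\varepsilon>0$. Replace $x$ and $x'$ by their shifts closest to $z$. Write
$$u_s=\|z-x^s\|+\|z-x\|,\qquad v_s=\|z-x'^{\,s}\|.$$
Then $u_0\le2\varepsilon/7$, $v_s\ge v_0=\varepsilon$, and $|u_s-v_s|\le2\varepsilon$. By (3), with $r=r_j(z)$,
$$K_{j,\gamma}(z,x)-K_{j,\gamma}(z,x')\ \ge\ \sum_s r^\alpha\big[f_\gamma(u_s/r)-f_\gamma(v_s/r)\big],\tag{4}$$
where both sides are read as $0$ if $r=0$.

Call $s$ *near* if $\|z-z^s\|\le5\varepsilon/7$, and *far* otherwise. For near $s$ we have $u_s\le\|z-z^s\|+2\|z-x\|\le\varepsilon\le v_s$. So every near term in (4) is nonnegative.

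Let $J\ge0$ be the largest index with $r_J(z)>5\varepsilon/14$, and let $\rho=r_J(z)$. If $J=0$ there are no far shifts. Suppose $J\ge1$ and $s$ is far. For $w\in\{x,x'\}$,
$$2\rho\le\|z-z^s\|\le\|z-w^s\|+\|w-z\|\le2\|z-w^s\|,$$
so $u_s,v_s\ge\rho$. Hence the far terms vanish for $j\ge J$. For $j<J$, (2) shows that each far term is at least $-4d\,\varepsilon\rho^{\alpha-1}$. The far terms therefore contribute to $K_*(z,x)-K_*(z,x')$ a total of at least
$$-4d^2\Big(1+\sum_{1\le j<J}M_j\Big)\varepsilon\rho^{\alpha-1}=-\kappa M_J\,\varepsilon\rho^{\alpha-1}.$$

The term $s=0$ of $M_JK_{J,1}$ pays for this. Indeed, let $t=\varepsilon/\rho<14/5$. By convexity, $f_1$ decreases at rate at least $f_1(0.9)$ on $[0,0.9]$. Since $9t/28<0.9$,
$$f_1(u_0/\rho)-f_1(v_0/\rho)\ge f_1(2t/7)-f_1(9t/28)\ge\kappa t .$$

In all cases the term $s=0$ of $c_0K_{0,\alpha}$ remains unused. Since $\varepsilon\le2$, it gives
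$$K_*(z,x)-K_*(z,x')\ \ge\ \frac1d\int_{\varepsilon/2}^{\varepsilon}\phi(4/7)\,\ell^{\alpha-1}d\ell\ \ge\ \frac{\phi(4/7)}{2d}\,\varepsilon^\alpha .\tag{5}$$

**Step 2: the diagonal of $K_*$.** Fix $x$ and write $r_j=r_j(x)$. For $0<\ell<2$, the choice of the $c_i$ gives
$$W(\ell):=\sum_{i=0}^{d-1}c_i\mathbf 1[\ell<r_i]=\frac1{\#\{1\le j\le d:\ r_j\le\ell\}}.$$
Since $Z_\ell(x,x)=\sum_{j=1}^d\phi(2r_j/\ell)$, we obtain
$$1-W(\ell)Z_\ell(x,x)=W(\ell)\sum_{j=1}^d\mathbf 1[r_j\le\ell]\big(1-\phi(2r_j/\ell)\big).$$
Integrate against $\ell^{\alpha-1}d\ell$ over $(0,2)$, and let $q(t)=\int_t^1(1-\phi(2u))u^{-\alpha-1}du$. Including the terms $M_jK_{j,1}(x,x)$, we find
$$K_*(x,x)=\frac{2^\alpha}{\alpha}+\sum_{j=1}^{d-1}r_j^\alpha h_j(x),\qquad 
h_j(x)=M_j\sum_{i>j}f_1\Big(\frac{2r_i}{r_j}\Big)-\sum_{0\le i<j}c_i\,q\Big(\frac{r_j}{r_i}\Big),\tag{6}$$
with $h_j(x)=0$ when $r_j=0$.

Below, $C_d$ denotes constants that depend on $d$ but not on $\alpha$. On $(0,1)$ we have $|f_1'(t)|\le d\log(1/t)\le2d\,t^{-1/2}$ and $|q'(t)|\le2d\,t^{-\alpha}\le2d\,t^{-1/2}$. So $f_1$ and $q$ are bounded and $\frac12$-Hölder, uniformly in $\alpha$.

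Each ratio of radii in (6) is at most $1$ and has denominator at least $r_j$. If $r_j(x),r_j(x')>\ell$, such a ratio differs between $x$ and $x'$ by at most $2\|x-x'\|/\ell$. Consequently $|h_j|\le C_d$, and
$$|h_j(x)-h_j(x')|\le C_d\sqrt{\|x-x'\|/\ell}\qquad\text{whenever } r_j(x),r_j(x')>\ell .\tag{7}$$

**Step 3: making the diagonal constant.** Define
$$e_\ell(x)=E-(1+\alpha)\sum_{j=1}^{d-1}h_j(x)\Big(1-\frac{\ell}{r_j(x)}\Big)_+ ,$$
where $E=E(d)$ is large enough that $1\le e_\ell\le2E$. The function $r\mapsto(1-\ell/r)_+$ lies in $[0,1]$, is $(1/\ell)$-Lipschitz, and vanishes for $r\le\ell$. Together with (7), this gives
$$|e_\ell(x)-e_\ell(x')|\le C_d\sqrt{\|x-x'\|/\ell}\qquad\text{for all }x,x'.$$
The same estimate holds for $a_\ell(x)=\sqrt{e_\ell(x)/Z_\ell(x,x)}$ and for $Z_\ell(z,\cdot)$, because $Z_\ell$ is bounded and $(C_d/\ell)$-Lipschitz, and $Z_\ell(x,x)\ge1$. Let
$$F(x,x')=\alpha\int_0^2a_\ell(x)\,a_\ell(x')\,Z_\ell(x,x')\,\ell^{\alpha-1}d\ell .$$
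This is a shift-invariant kernel, continuous by dominated convergence. Since $\alpha(1+\alpha)\int_0^r(1-\ell/r)\ell^{\alpha-1}d\ell=r^\alpha$, we have
$$F(x,x)=2^\alpha E-\sum_jr_j^\alpha h_j(x).$$
By (6), $K=K_*+F$ has constant diagonal.

Take $z,x,x'$ as in Step 1. For $\ell\le\varepsilon$ we have $Z_\ell(z,x')=0\le Z_\ell(z,x)$. For $\ell>\varepsilon$ we use the Hölder estimates and $\|x-x'\|\le2\varepsilon$. Thus
$$F(z,x)-F(z,x')\ge-C_d\,\alpha\int_\varepsilon^\infty\sqrt{\varepsilon/\ell}\;\ell^{\alpha-1}d\ell\ge-4C_d\,\alpha\,\varepsilon^\alpha .$$
Choose $\alpha$ so that $4C_d\alpha<\phi(4/7)/(2d)$. Then (5) gives (1).

**Step 4: the classifier.** Let $x_1,x_2$ have labels $1,-1$. Taking $z=x=x_1$ in (1) gives $K(x_1,x_1)>K(x_1,x_2)$. Since the diagonal is constant, both interpolants equal
$$g(z)=\frac{K(z,x_1)-K(z,x_2)}{K(x_1,x_1)-K(x_1,x_2)},$$
as in Lemma 1 of Singla et al. If $\|z-x_1\|\le\Delta/8$, then $D(z,x_2)\ge7\Delta/8\ge7D(z,x_1)$, so $g(z)>0$. The argument at $x_2$ is symmetric. ∎

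It remains to justify (3).

**Lemma 1.** *The inequalities (3) hold term by term.*

*Proof.* Put $r'=r_j(x)$, $u=\|z-x^s\|$ and $\delta=\|z-x\|\ge|r-r'|$. Let
$$I(u,r)=\int_0^r\phi(u/\ell)\ell^{\gamma-1}d\ell=r^\gamma f_\gamma(u/r).$$
If $r'=0$, then $\delta\ge r$, and the left and middle expressions in (3) both vanish. Otherwise we must show
$$I(u+\delta,r)\le(r/r')^{(\gamma-\alpha)/2}\,I(u,\min\{r,r'\})\le I(u,r).$$

Suppose $r'>r$. The upper bound is immediate. For $\ell\le r$, the prefactor is at least $r/r'\ge(1-\delta/r)_+\ge\phi(\delta/\ell)$. The lower bound follows from $\phi(\delta/\ell)\phi(u/\ell)\ge\phi((u+\delta)/\ell)$.

Suppose $r'\le r$. The upper bound is immediate for $\gamma=\alpha$. For $\gamma=1$ the integrand is nondecreasing in $\ell$, so $I(u,r')\le(r'/r)I(u,r)$, which suffices. For the lower bound, the prefactor is at least $1$. With $\delta'=r-r'$,
$$I(u,r')=\int_{\delta'}^r\phi\Big(\frac u{\ell-\delta'}\Big)(\ell-\delta')^{\gamma-1}d\ell\ \ge\ I(u+\delta',r)\ \ge\ I(u+\delta,r),$$
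because $u/(\ell-\delta')\le(u+\delta')/\ell$ whenever $\ell>u+\delta'$. ∎

## 8 Proof of Theorem 2

Let $m=\min\{\lfloor(p-1)/2\rfloor,\lfloor\log_6d\rfloor\}$. If $m<16$, then $L\le32$. In that case all three claims follow from $R_\tau\le\Delta/2$, applied to well-spaced constant images with a closest pair labeled oppositely. So assume $m\ge16$. Then $m$ is at least an absolute constant times $L$.

**The hard family.** Take frequencies $\omega_1,\dots,\omega_m$ from Lemma 2 below. For $\theta\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ define
$$u_\theta(t)=\sqrt{\frac2{md}}\,\sum_{j=1}^m\cos\Big(\frac{2\pi\omega_jt}{d}+\theta_j\Big),\qquad t\in\mathbb Z_d .$$
A shift by one pixel sends $\theta$ to $\theta+2\pi\omega/d$. Let $c$ be a constant image of norm $\frac12$. For $0<h\le\frac12$ put
$$T=\{c+hu_\theta:\ \theta\in\mathbb T^m\}\subset\mathbb B.$$
These images have orbit dimension at most $2m+1\le p$. Call a tuple in $T$ *separated* if all its pairwise orbit distances exceed $h/40$. By Lemma 2, two independent uniform points of $T$ fail to be separated with probability at most $\pi_0=126e^{-m}$.

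We treat both interpolants together. For feature vectors, "span" and "independent" are meant linearly for the plain interpolant and affinely for the one with intercept. When $\Phi(x_1),\dots,\Phi(x_n)$ are independent, let $\lambda_i$ be the minimum norm interpolant of the values $\lambda_i(x_j)=\delta_{ij}$. Then $g=\sum_iy_i\lambda_i$. If $\Psi(z)$ denotes $\Phi(z)$ minus its orthogonal projection onto the span of $\Phi(x_2),\dots,\Phi(x_n)$, then
$$\lambda_1(z)=\frac{\langle\Psi(z),\Psi(x_1)\rangle}{\|\Psi(x_1)\|^2}.\tag{8}$$

**Claim.** *Let $n\in\{2,3\}$ and $e^{-m/2}\le\eta\le\frac1{10}$. Suppose every separated $n$-tuple has independent features. Then there are a separated $n$-tuple and a point $z\in T$ with*
$$\|z-x_1\|\le h\sqrt{8\log(1/\eta)/m}\qquad\text{and}\qquad\lambda_1(z)\le\tfrac1n+5\eta .$$

*Proof of the claim.* Suppose not. Put $t=\frac1n+5\eta\le1$ and $\sigma^2=2\log(1/\eta)/m$. Draw $x_0,\dots,x_n\in T$ with independent uniform phases. Obtain $z$ by adding $\zeta\sim N(0,\sigma^2I_m)$ to the phase of $x_1$. By Lemma 2, $\|z-x_1\|\le h\|\zeta\|/\sqrt m$. By Gaussian concentration, this exceeds $2\sigma h$ with probability at most $e^{-m/2}$.

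Let $U=\Psi/\|\Psi\|$, with $U=0$ where $\Psi=0$. Outside an event of probability $5\pi_0+e^{-m/2}$, both $(x_1,x_2,\dots,x_n)$ and $(z,x_2,\dots,x_n)$ are separated and $\|z-x_1\|\le2\sigma h$. We then apply our supposition to both tuples, exchanging the roles of $x_1$ and $z$. By (8),
$$\langle\Psi(z),\Psi(x_1)\rangle>t\max\{\|\Psi(x_1)\|^2,\|\Psi(z)\|^2\},$$
so $\langle U(z),U(x_1)\rangle>t$. Therefore
$$\mathbb E\langle U(z),U(x_1)\rangle\ge t-10\pi_0-2e^{-m/2}.\tag{9}$$

Now condition on $x_2,\dots,x_n$. As a function of the phase, $U$ has norm at most $1$ and is invariant under $\theta\mapsto\theta+2\pi\omega/d$. Its Fourier coefficient $\hat U(a)$ therefore vanishes unless $\langle a,\omega\rangle\equiv0\pmod d$. By Lemma 2, every nonzero such $a$ has $\|a\|^2>m$. Parseval's identity gives, conditionally,
$$\mathbb E\langle U(z),U(x_1)\rangle=\sum_a\|\hat U(a)\|^2e^{-\sigma^2\|a\|^2/2}\le\|\hat U(0)\|^2+\eta=\mathbb E\langle U(x_0),U(x_1)\rangle+\eta .$$

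Remove the conditioning. The event that $(x_0,\dots,x_n)$ is separated is symmetric in these points, and it fails with probability at most $6\pi_0$. On this event, $\langle U(x_0),U(x_1)\rangle$ is the cosine $\gamma_{01}$ of Lemma 3 below. That lemma and exchangeability give
$$\mathbb E\langle U(x_0),U(x_1)\rangle\le\tfrac1n+6\pi_0.$$
Combining this with (9) yields $4\eta\le16\pi_0+2e^{-m/2}$. For $m\ge16$ the right side is at most $3e^{-m/2}\le3\eta$, a contradiction. ∎

**Dependent features.** Suppose a separated tuple has a dependence $\sum_ia_i\Phi(x_i)=0$ whose coefficients take both signs. (In the affine case $\sum_i a_i=0$, so they always do.) Every admissible $g$ then satisfies $\sum_ia_ig(x_i)=0$. Choose $y_i=\operatorname{sign}a_i$ wherever $a_i\neq0$. Then $y_ig(x_i)\le0$ for some $i$, so $R_\tau=0$ and the required bound holds.

**Part 2.** Take $h=\frac12$, so that separated tuples have $\Delta>1/80$. We may assume their features are independent. Apply the claim with $n=3$ and $\eta=1/75$. It gives
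$$\lambda_1(z)\le\tfrac25,\qquad\|z-x_1\|\le\frac{6h}{\sqrt m}\le\frac{240\,\Delta}{\sqrt m}.\tag{10}$$
With an intercept, $\sum_i\lambda_i=1$. The labels $(1,-1,-1)$ therefore give $g(z)=2\lambda_1(z)-1<0$.

**Part 3.** Take $h=\frac12$, $n=2$ and $\eta=\tau/10$. If $\eta<e^{-m/2}$, the bound follows from $R_\tau\le\Delta/2$. Otherwise the claim, with labels $(1,-1)$, gives $g(z)=2\lambda_1(z)-1\le\tau$ at distance at most $40\Delta\sqrt{8\log(10/\tau)/m}$ from $x_1$.

**Part 1.** If $K(c,c)=0$, every plain interpolant vanishes at $c$, and any three constant images that include $c$ have $R_0=0$. Otherwise, by continuity, we can choose $h$ and $k>0$ so that $k\le K\le\frac54k$ on $T\times T$. Since $K$ is positive there, every linear dependence has coefficients of both signs. So we may again assume independence and obtain (10).

Consider the three labelings in which $y_1=1$ and both labels occur. Their outputs at $z$ are
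$$g_1=\lambda_1-\lambda_2-\lambda_3,\qquad g_2=\lambda_1+\lambda_2-\lambda_3,\qquad g_3=\lambda_1-\lambda_2+\lambda_3 ,$$
where $\lambda_i=\lambda_i(z)$. Suppose all three are positive. Then
$$\lambda_1=\tfrac12(g_2+g_3)>0,\qquad \lambda_2<\tfrac12g_2,\qquad\lambda_3<\tfrac12g_3.$$
The function $K(\cdot,x_1)$ is its own minimum norm interpolant, so
$$k\le K(z,x_1)=\sum_i\lambda_iK(x_i,x_1)<\frac54k\Big(\lambda_1+\frac{g_2+g_3}2\Big)=\frac52k\,\lambda_1 .$$
This contradicts (10). Hence one of the three labelings has $g(z)\le0$. ∎

The proof relied on the next two lemmas.

**Lemma 2.** *Let $m\ge4$ and $Q=6^m\le d$. There are $\omega_1,\dots,\omega_m\in\{1,\dots,Q\}$ such that:*

1. *no $a\in\mathbb Z^m$ with $0<\|a\|^2\le m$ satisfies $\langle a,\omega\rangle\equiv0\pmod d$;*
2. *$\|u_\theta\|=1$ and $\|u_\theta-u_{\theta'}\|^2=\frac1m\sum_j|e^{i\theta_j}-e^{i\theta'_j}|^2$;*
3. *for independent uniform $\theta,\theta'$, $\ \Pr[D(u_\theta,u_{\theta'})\le\frac1{40}]\le126e^{-m}$.*

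*Proof.* Choose the $\omega_j$ independently and uniformly. Fix $a$ as in item 1, and an index with $a_j\ne0$. Given the other frequencies, the congruence has at most $|a_j|\le\sqrt m$ solutions $\omega_j$ modulo $d$. So it holds with probability at most $\sqrt m/Q$. The number of vectors $a$ is at most
$$e^{m/2}\Big(\sum_{k\in\mathbb Z}e^{-k^2/2}\Big)^m<4.2^m.$$
Since $\sqrt m<1.4^m$, a union bound proves item 1.

In particular, $2\omega_j$ and $\omega_i\pm\omega_j$ (for $i\ne j$) are nonzero modulo $d$. The corresponding sines and cosines are therefore orthogonal, each with squared norm $d/2$. This gives item 2.

All shifts of $u_\theta$ lie on the closed curve $t\mapsto u_{\theta+2\pi t\omega}$, $t\in[0,1]$, whose speed is at most $2\pi Q$. Each shift is thus within $\frac1{40}$ of one of the $126Q$ points at equally spaced values of $t$. For $\varphi$ uniform on $[-\pi,\pi]$, the inequality $|e^{i\varphi}-1|\ge2|\varphi|/\pi$ gives
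$$\mathbb E\,e^{-200|e^{i\varphi}-1|^2}\le\tfrac14\sqrt{\pi/200}.$$
By Markov's inequality, $u_{\theta'}$ lies within $\frac1{20}$ of a given one of these points with probability at most $\big(\frac14\sqrt{\pi e/200}\big)^m<0.052^m$. Since $6\cdot0.052<e^{-1}$, item 3 follows. ∎

**Lemma 3.** *Let $P_0,\dots,P_n$ be points of a Hilbert space, any $n$ of which are independent. For $i\ne j$, let $\gamma_{ij}$ be the cosine of the angle between the residuals of $P_i$ and $P_j$ after projection onto the span of the other $n-1$ points. Then the average of the $\gamma_{ij}$ is at most $1/n$.*

*Proof.* The $\gamma_{ij}$ are continuous at such a configuration. After a small perturbation in a larger space, we may therefore assume that all $n+1$ points are independent. Let $N_i$ be the unit residual of $P_i$ with respect to the span of all the other points.

If $a,b$ are the unit residuals that define $\gamma=\gamma_{ij}$, then
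$$N_i=\frac{a-\gamma b}{\sqrt{1-\gamma^2}},\qquad N_j=\frac{b-\gamma a}{\sqrt{1-\gamma^2}},$$
so $\langle N_i,N_j\rangle=-\gamma_{ij}$. Hence $0\le\|\sum_iN_i\|^2=(n+1)-\sum_{i\ne j}\gamma_{ij}$. The last sum has $n(n+1)$ terms. ∎

## 9 Proof of Theorem 3

**Step 1: distant images.** Let the shifts of $x$, and those of $x'$, span at most $p$ dimensions, and let $D(x,x')\ge\Delta$. We show that
$$\hat G_\beta(x,x')\le e^{L-\beta\Delta^2/4}.\tag{11}$$
Since $G_\beta\ge1$ on the diagonal, $\hat G_\beta(x,x')\le d\,e^{-\beta\Delta^2/2}$. This settles the case $L=\log d$.

For the other case, let $V$ be the span of the shifts of $x$. Then
$$G_\beta(x,x)=\frac1d\,\mathbb E_{w\sim N(0,\beta I_V)}\Big|\sum_se^{i\langle w,x^s\rangle}\Big|^2 .$$
The density of $N(0,\frac\beta2I_V)$ is at most $2^{p/2}$ times that of $N(0,\beta I_V)$. So $G_{\beta/2}(x,x)\le2^{p/2}G_\beta(x,x)$, and likewise for $x'$. By Cauchy–Schwarz,
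$$G_\beta(x,x')\le e^{-\beta\Delta^2/4}G_{\beta/2}(x,x')\le2^{p/2}e^{-\beta\Delta^2/4}\sqrt{G_\beta(x,x)G_\beta(x',x')},$$
which proves (11).

**Step 2: the norm of the interpolant.** Put $B=4(L+\log2n)/\Delta^2$, and note that $B\ge1$. For $\beta\ge B$, the Gram matrix of $\hat G_\beta$ on the training set has unit diagonal and off-diagonal entries in $[0,\frac1{2n}]$. It is therefore at least $\frac12I$. For smaller $\beta$ it is positive semidefinite. Moreover,
$$\Pr[1/\xi^2\ge B]=\Pr[|\xi|\le B^{-1/2}]\ge\tfrac23B^{-1/2}.$$
The Gram matrix $H$ of $K^\star$ is thus at least $\frac13B^{-1/2}I$, and the plain interpolant has
$$\|w\|^2=y^TH^{-1}y\le3n\sqrt B.$$
Allowing an intercept can only decrease $\|w\|$.

**Step 3: nearby images.** Let $r=\|z-x\|>0$ and $\delta(\beta)=2-2\hat G_\beta(z,x)\le2$. Lemma 4 below gives $\int_0^b\delta(\beta)\,d\beta/\beta\le br^2$ for every $b>0$. Integration by parts then gives
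$$\int_0^b\delta(\beta)\beta^{-3/2}d\beta\le2r^2\sqrt b,$$
while the integral over $(b,\infty)$ is at most $4/\sqrt b$. The density of $1/\xi^2$ is at most $(2\pi)^{-1/2}\beta^{-3/2}$. Taking $b=2/r^2$, we find that the feature map of $K^\star$ satisfies
$$\|\Phi(z)-\Phi(x)\|^2=\mathbb E\,\delta(1/\xi^2)\le4r/\sqrt\pi .$$

Combining Steps 2 and 3,
$$|g(z)-y_i|^2\le\|w\|^2\,\|\Phi(z)-\Phi(x_i)\|^2\le\frac{14\,n\sqrt{L+\log2n}}{\Delta}\,\|z-x_i\| .$$
If $y_ig(z)\le\tau$, the left side is at least $(1-\tau)^2$. This proves the theorem. ∎

We finish with the stability estimate used in Step 3.

**Lemma 4.** *For all $x,z\in\mathbb R^d$ and $b>0$,*
$$\int_0^b\big(2-2\hat G_\beta(z,x)\big)\frac{d\beta}\beta\le b\,\|z-x\|^2 .$$

*Proof.* Let $\Phi_\beta$ be the feature map of the smooth kernel $\hat G_\beta$, so that $2-2\hat G_\beta(z,x)=\|\Phi_\beta(z)-\Phi_\beta(x)\|^2$. By Cauchy–Schwarz along the segment from $x$ to $z$, it suffices to show, for all $x$ and $v$, that
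$$\int_0^b\|\partial_v\Phi_\beta(x)\|^2\,\frac{d\beta}\beta\le b\|v\|^2.$$

Give $s\in\mathbb Z_d$ probability proportional to $e^{\beta\langle x,x^s\rangle}$, and let $A(\beta)=\mathbb E\langle v,v^s\rangle\le\|v\|^2$. On the diagonal, $\hat G_\beta=1$ and its first derivatives vanish. Also, $\log\hat G_\beta(x,x')$ differs from $\log\sum_se^{\beta\langle x,x'^{\,s}\rangle}$ by terms that each depend on one argument only. Differentiating once in each argument gives
$$\|\partial_v\Phi_\beta(x)\|^2=\beta A(\beta)+\beta^2\operatorname{Cov}\big(\langle v,x^s\rangle,\langle x,v^s\rangle\big).\tag{12}$$

Let $\hat x$ be the unitary discrete Fourier transform of $x$, and let $\chi_k(s)=\cos(2\pi ks/d)$. Then $\langle x,x^s\rangle=\sum_k|\hat x_k|^2\chi_k(s)$. Because these coefficients are nonnegative, Ginibre's inequality gives
$$\Gamma_{kl}:=\operatorname{Cov}(\chi_k,\chi_l)\ge0\qquad\text{for all }k,l.$$

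For completeness we recall the argument. Up to a positive factor, $\Gamma_{kl}$ equals
$$\sum_{s,t\in\mathbb Z_{2d}}\big(\chi_k(s)-\chi_k(t)\big)\big(\chi_l(s)-\chi_l(t)\big)\exp\Big(\beta\sum_j|\hat x_j|^2\big(\chi_j(s)+\chi_j(t)\big)\Big).$$
The pair $(u,u')=(s+t,s-t)$ ranges uniformly over pairs in $\mathbb Z_{2d}$ of equal parity, and
$$\chi_j(s)+\chi_j(t)=2\cos\tfrac{\pi ju}d\cos\tfrac{\pi ju'}d,\qquad 
\chi_j(s)-\chi_j(t)=-2\sin\tfrac{\pi ju}d\sin\tfrac{\pi ju'}d .$$
Expanding the exponential gives a nonnegative combination of sums of the form $\sum_{u\equiv u'\,(2)}f(u)f(u')$. Each of these is a sum of two squares.

We now bound the covariance in (12). For any random variables, $\operatorname{Cov}(X,Y)\le\operatorname{Var}\frac{X+Y}2$. By polarization,
$$\tfrac12\big(\langle v,x^s\rangle+\langle x,v^s\rangle\big)=\sum_k\operatorname{Re}\big(\hat v_k\overline{\hat x_k}\big)\chi_k(s).$$
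Using $\Gamma_{kl}=\Gamma_{lk}\ge0$ and the AM–GM inequality, the covariance is at most
$$\sum_{k,l}|\hat v_k||\hat x_k||\hat v_l||\hat x_l|\,\Gamma_{kl}\le\sum_{k,l}|\hat v_k|^2|\hat x_l|^2\,\Gamma_{kl}=\operatorname{Cov}\big(\langle v,v^s\rangle,\langle x,x^s\rangle\big)=A'(\beta).$$
Hence $\|\partial_v\Phi_\beta(x)\|^2/\beta\le A+\beta A'=(\beta A)'$. The integral of this over $(0,b)$ is $bA(b)\le b\|v\|^2$. ∎
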